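# A short convergence proof for self-consistent field iteration on weakly coupled graphs with fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Ng (2022) cluster $M$ graphs on $N$ common vertices by a self-consistent field (SCF) iteration. For the model with fixed association weights and a Fermi–Dirac filter, they show that the SCF mapping is a contraction when the coupling parameter $\alpha$ is small. We give a short, self-contained proof of this theorem. A scalar inequality is summed over two eigenbases, and the trace constraint then cancels the unknown Fermi level. For any monotone filter with Lipschitz constant $L$, the mapping has Lipschitz constant at most $\alpha LNw$ in the Frobenius norm, where $w$ is the largest absolute weight. This implies the original theorem in its original norm, and for the Fermi–Dirac filter the constant is attained by an example with two graphs. The iteration with exact eigenvectors also converges, provided its eigenvalue gaps stay above a constant larger than $\alpha Nw$.

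**Keywords** Spectral clustering · Multiple graphs · Nonlinear eigenvalue problem · Self-consistent field iteration · Trace inequality

## 1 Introduction

Coexpression networks of related cancers often have gene modules in common, so it is useful to cluster them jointly. Liu and Ng (2022) place $M$ networks on $N$ genes in one block adjacency matrix, whose off-diagonal blocks measure the association between networks. The associations are computed from the $K$ leading eigenvectors of that same matrix. The result is a nonlinear eigenvalue problem, which they solve by self-consistent field (SCF) iteration.

Such iterations can fail to converge. The main theoretical result of Liu and Ng, Eqs. (14) and (20) of their Appendix, gives a sufficient condition for convergence. It concerns the model with a fixed weight matrix $W$ and a Fermi–Dirac filter with parameter $\beta$. It states that the SCF mapping is a contraction in the matrix 1-norm whenever the coupling parameter satisfies

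$$
0\le\alpha\le \frac{4}{M^3N^4(M-1)(M\sqrt M+1)\,\beta\,\|W\|_1}. \tag{1}
$$

The difficulty is that two things move when the associations change: the matrix, and the Fermi level $\mu$, which is defined only implicitly by a trace constraint.

In this paper, we prove the theorem without estimating the effect of $\mu$. The idea is to take the inner product of the change in the filtered matrix with the change in its argument. The former has trace zero, while $\mu$ contributes only a multiple of the identity to the latter, so $\mu$ drops out. The whole proof consists of one elementary lemma and one chain of inequalities. It also shows that the filtered iteration converges under the weaker condition $\alpha\beta N\max_{i,j}|W_{ij}|<4$.

Earlier arguments are discussed in Sect. 2, and the proof is given in Sect. 3. Section 4 contains an extremal example and a comparison of the proofs, and Sect. 5 concludes. The iteration with exact eigenvectors is treated in the Appendix under a uniform gap assumption.

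## 2 Related work

Three lines of work bear on the proof.

### 2.1 SCF iteration for multiple graphs

Chen et al. (2017) cluster multiple graphs through a block Laplacian with prescribed coupling. Liu and Ng (2022) let the coupling depend on the eigenvectors, and their analysis follows Yang et al. (2009). They split the change in the SCF mapping into a part due to the Fermi level and a part due to the matrix. The first part is controlled by a comparison between norm and trace, together with positivity of the partial trace. The second is controlled by Lemma 4 of Yang et al. (2009). We know of no other published proof of this particular theorem.

### 2.2 SCF iteration in electronic structure

The uniform gap assumption, also called uniform well-posedness, goes back to Cancès and Le Bris (2000). Liu et al. (2014) use it in an analysis based on energy decrease. Liu et al. (2015) obtain global convergence by computing the Jacobian of the SCF mapping from the differentiability of spectral operators. They treat both the exact projector with gap $\delta$ and the Fermi–Dirac filter, and the constants $1/\delta$ and $\beta/4$ used below already appear in their work.

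Kang et al. (2026) derive a residual bound from strong convexity of the matrix Fermi entropy, using the trace constraint to remove multiples of the identity. Their bound implies that the Fermi–Dirac matrix of fixed trace is $\beta/4$-Lipschitz in the Frobenius norm. That estimate is therefore not new. The last two works are the closest to ours, but both rely on differential calculus for matrix functions.

### 2.3 Trace inequalities

Summing a scalar inequality over two eigenbases is a classical device. It proves the generalized Klein inequality (see Petz 1994), of which Lemma 1 below is an instance. It also gives the Frobenius norm continuity bounds for matrix functions (see Wihler 2009). A related trace inequality is due to Davis (1965). In convex analysis, an inequality of the form of Lemma 1 is called cocoercivity. Our contribution is the observation that this device, with the trace constraint, replaces the whole convergence analysis of the multiple graph model.

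## 3 The proposed proof

We first define the SCF mapping, and then prove the lemma and the theorem.

### 3.1 Block adjacency matrix and SCF mapping

Let $M\ge2$, $N\ge1$ and $1\le K<MN$ be integers, and let $\alpha\ge0$. All matrices are real. We write $\langle Y,Z\rangle=\mathrm{Tr}(Y^{\mathrm T}Z)$, with norm $\|\cdot\|_F$. The maximum absolute column sum is $\|\cdot\|_1$, and $\odot$ is the entrywise product.

Let $A=\mathrm{Diag}(A_1,\dots,A_M)$, where the $A_m$ are symmetric $N$-by-$N$ matrices. Let $W\neq0$ be a symmetric $M$-by-$M$ matrix with zero diagonal, and put

$$
w=\max_{i,j}|W_{ij}|\le\|W\|_1 .
$$

For an $MN$-by-$MN$ matrix $P$ with $N$-by-$N$ blocks $P_{ij}$, let $\mathrm{Tr}_2P$ be the $M$-by-$M$ matrix with entries $\mathrm{Tr}\,P_{ij}$. Let $J$ be the $M$-by-$M$ matrix with zeros on the diagonal and ones elsewhere. For a symmetric $M$-by-$M$ matrix $\Gamma$, set

$$
H(\Gamma)=A+\alpha\,(W\odot\Gamma)\otimes I_N,\qquad G(P)=J\odot\mathrm{abs}(\mathrm{Tr}_2P), \tag{2}
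$$

where abs acts entrywise. Problem (7) of Liu and Ng is

$$
H\big(G(XX^{\mathrm T})\big)\,X=X\Lambda,\qquad X^{\mathrm T}X=I_K, \tag{3}
$$

where the diagonal matrix $\Lambda$ holds the $K$ largest eigenvalues. In their analysis the spectral projector is replaced by a filtered matrix, as follows.

Call $f:\mathbb R\to[0,1]$ a *filter with constant $L$* if it is monotone and $L$-Lipschitz, with infimum 0 and supremum 1. The Fermi–Dirac functions

$$
f(t)=\frac1{1+e^{\pm\beta t}},\qquad\beta>0,
$$

are filters with $L=\beta/4$, since $|f'|=\beta f(1-f)$. Liu and Ng print the plus sign, whereas the minus sign selects the largest eigenvalues. We cover both.

The SCF mapping $F$ on symmetric $M$-by-$M$ matrices is

$$
F(\Gamma)=G(P(\Gamma)),\qquad P(\Gamma)=f\big(H(\Gamma)-\mu I\big), \tag{4}
$$

where $\mu$ is chosen so that $\mathrm{Tr}\,P(\Gamma)=K$. Such a $\mu$ exists by the intermediate value theorem. All eigenvalues of $f(H(\Gamma)-\mu I)$ move in the same direction as $\mu$ grows, so every admissible $\mu$ gives the same $P(\Gamma)$.

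### 3.2 A trace inequality

**Lemma 1** *Let $f$ be monotone and $L$-Lipschitz, let $S$ and $T$ be symmetric matrices of the same size, and let $D=f(S)-f(T)$. Then*

$$
\|D\|_F^2\le L\,|\langle D,S-T\rangle| .
$$

**Proof** Replacing $f$ by $-f$ if necessary, assume that $f$ is nondecreasing. Take orthonormal eigenbases $Su_i=s_iu_i$ and $Tv_j=t_jv_j$. In the orthonormal basis $\{u_iv_j^{\mathrm T}\}$ of matrix space, $D$ has coordinates $(f(s_i)-f(t_j))\,u_i^{\mathrm T}v_j$, and $S-T$ has coordinates $(s_i-t_j)\,u_i^{\mathrm T}v_j$. Now multiply

$$
\big(f(s_i)-f(t_j)\big)^2\le L\,\big(f(s_i)-f(t_j)\big)(s_i-t_j)
$$

by $(u_i^{\mathrm T}v_j)^2$ and sum over $i$ and $j$. □

### 3.3 Contraction of the SCF mapping

**Theorem 1** *Let $f$ be a filter with constant $L$, and put $q=\alpha LNw$. For all symmetric $\Gamma_1,\Gamma_2$,*

$$
\|F(\Gamma_1)-F(\Gamma_2)\|_F\le q\,\|\Gamma_1-\Gamma_2\|_F, \tag{5}
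$$

$$
\|F(\Gamma_1)-F(\Gamma_2)\|_1\le Mq\,\|\Gamma_1-\Gamma_2\|_1 . \tag{6}
$$

*If $q<1$, then $F$ has a unique fixed point, and its iterates converge to that point from every symmetric starting matrix. For a Fermi–Dirac filter, condition (1) gives $Mq<1/15$, so $F$ is then a contraction in the 1-norm.*

**Proof** Let $\mu_1,\mu_2$ be the levels in Eq. (4) for $\Gamma_1,\Gamma_2$. Put

$$
S=H(\Gamma_1)-\mu_1I,\qquad T=H(\Gamma_2)-\mu_2I,\qquad D=f(S)-f(T),
$$

and write $R=\mathrm{Tr}_2D$ and $\Delta=\Gamma_1-\Gamma_2$. Since $\mathrm{Tr}\,D=K-K=0$, the levels cancel:

$$
\langle D,S-T\rangle=\alpha\langle D,(W\odot\Delta)\otimes I_N\rangle-(\mu_1-\mu_2)\,\mathrm{Tr}\,D=\alpha\langle R,W\odot\Delta\rangle .
$$

Apply the Cauchy–Schwarz inequality to the diagonal of each block of $D$, then Lemma 1, then Cauchy–Schwarz again:

$$
\|R\|_F^2\le N\|D\|_F^2\le \alpha LN\,|\langle R,W\odot\Delta\rangle|\le q\,\|R\|_F\|\Delta\|_F. \tag{7}
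$$

Thus $\|R\|_F\le q\|\Delta\|_F$. Since $\big||a|-|b|\big|\le|a-b|$, we have $\|F(\Gamma_1)-F(\Gamma_2)\|_F\le\|R\|_F$, which proves (5).

Every $M$-by-$M$ matrix $Z$ satisfies $\|Z\|_1\le\sqrt M\|Z\|_F\le M\|Z\|_1$, so (6) follows. The convergence statement follows from (5) by Banach's fixed point theorem. Finally, if $L=\beta/4$ and (1) holds, then

$$
Mq=\frac{\alpha\beta MNw}{4}\le\frac1{M^2N^3(M-1)(M\sqrt M+1)}\le\frac1{4(2\sqrt2+1)}<\frac1{15}. \tag{8}
$$

□

The last assertion of Theorem 1 is the theorem of Liu and Ng.

## 4 Example and comparison

### 4.1 An example with two graphs

Take $M=2$, $K=N$, $A=0$, $W=wJ$, and a Fermi–Dirac filter $f(t)=\frac12\mp\frac12\tanh(\beta t/2)$. For $\gamma\ge0$ we have $H(\gamma J)=\alpha w\gamma\,J\otimes I_N$. Since $J^2=I_2$ and $\mathrm{Tr}\,J=0$, the level is $\mu=0$ and

$$
P(\gamma J)=\tfrac12I\mp\tfrac12\tanh\!\Big(\frac{\alpha\beta w\gamma}2\Big)\,J\otimes I_N,
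\qquad
F(\gamma J)=\frac N2\tanh\!\Big(\frac{2q\gamma}{N}\Big)\,J .
$$

This is the familiar Curie–Weiss mapping. Its slope at $\gamma=0$ is $q$, so the constant in (5) is best possible in this example, for every $N$. For $q\ge1$ the mapping is not a contraction in any norm. For $q>1$ it has a positive fixed point as well as zero.

### 4.2 Comparison with earlier proofs

Table 1 compares the ingredients of the proofs. The two middle rows are methods developed for electronic structure that could be adapted to the present model.

**Table 1** Treatment of the matrix and of the Fermi level

| Method | Change of the matrix | Change of the Fermi level |
|---|---|---|
| Liu and Ng (2022) | Lemma 4 of Yang et al. (2009) and 1-norm estimates | Separate term, bounded through two lemmas |
| Liu et al. (2015) | Derivative of a spectral operator | Enters the Jacobian |
| Kang et al. (2026) | Variational principle and Hessian of the matrix entropy | Projected out of the entropy gradient |
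| Sect. 3 | One scalar inequality, summed | Multiplied by $\mathrm{Tr}\,D=0$ |

The shorter proof also gives a better bound. For the Fermi–Dirac filter, the convergence threshold $4/(\beta Nw)$ exceeds the right side of (1) by a factor of at least $M^3N^3(M-1)(M\sqrt M+1)$.

## 5 Concluding remarks

We have derived the contraction theorem of Liu and Ng from the spectral theorem, the Cauchy–Schwarz inequality and the trace constraint. No matrix function is differentiated, and the filter need not be smooth or invertible. For this reason the same theorem also handles exact eigenvectors under a uniform gap, as the Appendix shows.

Like the original theorem, our results concern a fixed weight matrix $W$. In Algorithm 1 of Liu and Ng the weights are $1/(\|X_i\|_F\|X_j\|_F)$, where $X_i$ is the $i$th block of $X$, and they change at every step. Neither analysis covers that normalized iteration.

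## Appendix: Convergence analysis with exact eigenvectors

Liu and Ng pass from the filtered mapping to problem (3) by assuming a uniform gap and taking $\beta$ so large that the filter reproduces the projector in finite precision. Theorem 1 lets us make this passage in exact arithmetic.

Order the eigenvalues of $H(\Gamma)$ decreasingly, and call $\lambda_K-\lambda_{K+1}$ its *gap*. The exact iteration starts from any $X^{(0)}\in\mathbb R^{MN\times K}$. It sets $\Gamma^{(k)}=G(X^{(k)}X^{(k)\mathrm T})$ and takes as the columns of $X^{(k+1)}$ orthonormal eigenvectors for the $K$ largest eigenvalues of $H(\Gamma^{(k)})$.

**Corollary 1** *Suppose that every $H(\Gamma^{(k)})$ has gap at least $\delta$, where $\delta>\alpha Nw$. Then $X^{(k)}X^{(k)\mathrm T}$ converges geometrically to $X_*X_*^{\mathrm T}$, where $X_*$ solves (3). The inequality $\delta>\alpha Nw$ holds in particular under (1) when $\beta\delta\ge2$.*

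**Proof** Use the filter $f(t)=\min\{1,\max\{0,t/\delta\}\}$, for which $L=1/\delta$ and $q=\alpha Nw/\delta<1$. Whenever $H(\Gamma)$ has gap at least $\delta$, the choice $\mu=\lambda_{K+1}$ shows that $P(\Gamma)$ is exactly the projector onto its $K$ leading eigenvectors. Hence

$$
X^{(k+1)}X^{(k+1)\mathrm T}=P(\Gamma^{(k)}),\qquad \Gamma^{(k+1)}=F(\Gamma^{(k)}).
$$

By Theorem 1, $\Gamma^{(k)}$ tends to the fixed point $\Gamma_*$ of $F$. Eigenvalues are continuous, so $H(\Gamma_*)$ also has gap at least $\delta$. Therefore $P(\Gamma_*)=X_*X_*^{\mathrm T}$, where $X_*$ consists of $K$ leading orthonormal eigenvectors of $H(\Gamma_*)$. Since $\Gamma_*=G(X_*X_*^{\mathrm T})$, the matrix $X_*$ solves (3).

Inequality (7) also gives $N\|D\|_F^2\le q^2\|\Delta\|_F^2$. Together with (5), this yields

$$
\|X^{(k+1)}X^{(k+1)\mathrm T}-X_*X_*^{\mathrm T}\|_F\le\frac{q^{k+1}}{\sqrt N}\,\|\Gamma^{(0)}-\Gamma_*\|_F .
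$$

Finally, if (1) holds and $\beta\delta\ge2$, then $\alpha Nw/\delta\le\alpha\beta Nw/2\le\alpha\beta MNw/4<1/15$ by (8). □

The requirement $\beta\delta\ge2$ is weaker than the assumption of Liu and Ng. They ask that the Fermi–Dirac values at $\lambda_K$ and $\lambda_{K+1}$ be 1 and 0 to working precision. Since that filter is $\beta/4$-Lipschitz, a difference of $1/2$ between these values already forces a gap of at least $2/\beta$.

## References

Cancès E, Le Bris C (2000) On the convergence of SCF algorithms for the Hartree–Fock equations. Math Model Numer Anal 34:749–774

Chen C, Ng MK, Zhang S (2017) Block spectral clustering methods for multiple graphs. Numer Linear Algebra Appl 24(1):e2075

Davis C (1965) An inequality for traces of matrix functions. Czechoslovak Math J 15(1):37–41

Kang P, Wan D, Bai S et al (2026) IDMate: finite-temperature error bounds for window-resolved self-consistent-field screening. arXiv:2609.02979

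Liu X, Wang X, Wen Z, Yuan Y (2014) On the convergence of the self-consistent field iteration in Kohn–Sham density functional theory. SIAM J Matrix Anal Appl 35(2):546–558. arXiv:1302.6022

Liu X, Wen Z, Wang X, Ulbrich M, Yuan Y (2015) On the analysis of the discretized Kohn–Sham density functional theory. SIAM J Numer Anal 53(4):1758–1785. arXiv:1402.5052

Liu Y, Ng MK (2022) A new clustering algorithm for genes with multiple cancer diseases by self-consistent field iteration method. Netw Model Anal Health Inform Bioinform 11:20

Petz D (1994) A survey of certain trace inequalities. Banach Center Publ 30:287–298

Wihler TP (2009) On the Hölder continuity of matrix functions for normal matrices. J Inequal Pure Appl Math 10(4), Article 91

Yang C, Gao W, Meza JC (2009) On the convergence of the self-consistent field iteration for a class of nonlinear eigenvalue problems. SIAM J Matrix Anal Appl 30(4):1773–1788
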